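\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{named}
\newtheorem*{namedtheorem}{Theorem}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}

\title{The Gambler's Problem with a Favorable Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal value function of the Gambler's problem is known exactly for a fair or unfavorable coin, where it is the value of bold play. We treat the remaining case, a favorable coin, where bold play is not optimal. Let $p<1/2$ be the probability of a loss and $\gamma$ the discount factor. For $\gamma(1-p)\le 1/2$ we give an exact formula, a series in the bits of the capital, and one policy that is optimal throughout this region. The condition is sharp. Beyond it, the value is the same kind of series, evaluated on an expansion of the capital that may have larger digits. We determine enough of the structure of that expansion to compute $L$ bits of the value in time $L^{O(\log L)}$. The same bound holds for Breiman's problem of minimizing the expected time to the target, at even odds.
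\end{abstract}

\section{Introduction}

We study the Gambler's problem of \citet[Example 4.3]{sutton} when the coin favors the gambler. A gambler with capital $s\in(0,1)$ stakes an amount $0<a\le\min\{s,1-s\}$. The capital drops to $s-a$ with probability $p$ and rises to $s+a$ otherwise. Play stops at $0$ or $1$, and arriving at $1$ in round $T$ is worth $\gamma^T$. We write $V(s)$ for the optimal value.

Let $s=\sum_{n\ge1}b_n2^{-n}$ be the binary expansion of $s$, terminating when possible. The main theorem of \citet{wang} states that for $p>1/2$,
\begin{equation}\label{eq:bold}
V(s)=\sum_{n\ge1}b_n\,\gamma^n\,p^{\kappa_n}(1-p)^{n-\kappa_n},\qquad \kappa_n=b_1+\dots+b_{n-1}.
\end{equation}
This is the value of bold play, whose optimality for $p\ge1/2$ goes back to \citet{dubins} for $\gamma=1$ and to \citet{klugman} for $\gamma<1$.

Less is known for $p<1/2$. The problem with a fixed deadline is solved \citep{breiman,kulldorff}. For a discounted reward, \citet{clerico} work in the wider setting of testing by betting. Their bounds give $V$ up to a constant factor when $\gamma(1-p)>1/2$, and they approach the optimum numerically. For $\gamma=1$ the target can be reached almost surely, and the question becomes how fast. \citet{breiman} conjectured that the expected time is minimized by Kelly betting below some capital and bold play above it. \citet{hayes} refuted this in a game with $2:1$ odds. We know of no earlier exact formula for the discounted value function with $p<1/2$.

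We begin with the discrete problem, in which the target $N$, the capital $i$ and the stakes are integers. For $p>1/2$ its value $z(i)$ is always $V(i/N)$ \citep{wang}. A favorable coin changes this.

\begin{namedtheorem}[Proposition \ref{prop:discrete}]
Let $0<p<1/2$, $0<\gamma(1-p)<1/2$ and $0<i<N$. Then $z(i)=V(i/N)$ if $i/N$ is a dyadic rational, and $z(i)<V(i/N)$ otherwise.
\end{namedtheorem}

Our first main result is the formula for $V$. Define polynomials $F_n(y)$ and exponents $k_n$ from the bits of $s$ by
\begin{equation}\label{eq:rec}
F_0=1,\qquad k_n=\text{the lowest degree in }F_{n-1},\qquad F_n=(1+y)F_{n-1}-b_ny^{k_n}.
\end{equation}

\begin{namedtheorem}[Theorem \ref{thm:formula}]
Let $0<p<1/2$ and $0<\gamma<1$. The identity
\begin{equation}\label{eq:main}
V(s)=\sum_{n\ge1}b_n\,\gamma^n\,p^{k_n}(1-p)^{n-k_n}
\end{equation}
holds for all $0\le s<1$ if and only if $\gamma(1-p)\le1/2$.
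\end{namedtheorem}

For all $p<1/2$ and $\gamma<1$, the value is the maximum of a series like \eqref{eq:main} over all expansions $s=\sum m_n2^{-n}$ with integer digits $m_n\ge0$ (Lemma \ref{lem:sorted}). Our second main result narrows down the best expansion, which we call canonical, for all the remaining parameters.

\begin{namedtheorem}[Theorem \ref{thm:algorithm}]
Fix $0<p<1/2$ and $\gamma\le1$ with $\gamma(1-p)>1/2$. For every $0<s<1$ and $L\ge2$, the first $L$ canonical digits of $s$ belong to an explicitly constructed list of size $L^{O(\log L)}$, uniformly in $s$. If $p$ and $\gamma$ are rational, then:
\begin{itemize}
\item for $\gamma<1$, $V(s)$ can be computed to within $2^{-L}$ in time $L^{O(\log L)}$, uniformly in $s$, from the first $O(L)$ bits of $s$;
\item for $\gamma=1$ and each fixed rational $s$, the least expected time to reach the target can be computed to within $2^{-L}$ in time $L^{O(\log L)}$.
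\end{itemize}
\end{namedtheorem}

For comparison, a grid that resolves the capital to $L$ bits has $2^L$ states. Theorem \ref{thm:algorithm} is not a closed formula, and its constants depend on $p$ and $\gamma$.

\textbf{Intuitive description of $V(s)$.} Think of the gambler as buying histories on which the target is reached. A history of $n$ rounds costs $2^{-n}$, so each bit $b_n=1$ pays for one of them. Formula \eqref{eq:main} buys the available history with the fewest losses, and $F_n$ counts the histories still available by their number of losses. If the first nonzero bit is at position $n_1$, its exponent is $0$, and the next $n_1$ nonzero bits all have exponent $1$. In \eqref{eq:bold}, by contrast, the exponent rises at every nonzero bit. Waiting for one more win halves the price of a history and multiplies its worth by $\gamma(1-p)$, which explains the threshold $1/2$.

\textbf{Optimal policies.} One stationary policy is optimal for all $p<1/2$ and $\gamma(1-p)\le1/2$ (Corollary \ref{cor:policy}). Write $1$ for a win and $0$ for a loss. At $s=7/16$ it is optimal to buy $11$, $101$ and $0111$, which means staking $5/16$. Bold play buys $11$, $101$ and $1001$, and is strictly worse.

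\subsection{Preliminaries}

A policy may depend on the whole history. Randomization does not help, since one can condition on the random seed. Let $T$ be the round in which the capital reaches $1$, with $T=\infty$ if this never happens. For $\gamma<1$,
\begin{equation}\label{eq:cost}
\EE[\gamma^T]=1-(1-\gamma)\,\EE\Big[\sum_{0\le t<T}\gamma^t\Big].
\end{equation}
We mostly minimize the expectation on the right. At $\gamma=1$ it is $\EE[T]$, so Breiman's problem is included.

Describing a policy by its set of winning histories is the idea behind the fixed-deadline solution of \citet{breiman}; see also \citet[Proposition 2]{clerico}. Trading one item for several smaller ones of the same total dyadic size is familiar from the coin collector's problem \citep{larmore}. Here the items interact, because no purchased history may extend another. The proofs use only standard facts on martingales and random walks, including Wald's identity and Hoeffding's inequality.

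\subsection{Implications}

Theorem \ref{thm:formula} supplies exact values for a continuous control problem in which the optimal action can lie inside the action interval. Proposition \ref{prop:discrete} shows that a uniform grid then recovers these values only at its dyadic points.

The Cantor-like behavior described by \citet{wang} also depends on the parameters. On a family of curves in the region $\gamma(1-p)>1/2$, the function $V$ is concave and piecewise linear near $0$ (Proposition \ref{prop:linear}).

\section{Discrete Case}

The proof below uses the language of Section \ref{sec:setting} and the results of Section \ref{sec:binary}, which do not depend on it.

\begin{proposition}\label{prop:discrete}
Let $0<p<1/2$, $0<\gamma(1-p)<1/2$ and $0<i<N$. Then $z(i)=V(i/N)$ if $i/N$ is a dyadic rational, and $z(i)<V(i/N)$ otherwise.
\end{proposition}

\begin{proof}
Put $s=i/N$. Restricting the stakes gives $z(i)\le V(s)$. Suppose that $s$ has reduced denominator $2^j$. By Lemma \ref{lem:binary}, some optimal code has no word longer than $j$. By Lemma \ref{lem:codes}, the corresponding policy keeps the capital in $2^{-j}\ZZ\subseteq N^{-1}\ZZ$, so equality holds.

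Now suppose that $s$ is not dyadic and $z(i)=V(s)$. The finite problem has an optimal deterministic policy, whose code is then optimal. By Lemma \ref{lem:binary} its digits are the bits of $s$. So the code is infinite, and all runs have finite ends by Lemma \ref{lem:runs}. At length $e_k$ exactly one run of generation $k$ ends. The other $r_k-1$ are open there and carry positive capital, hence at least $1/N$ each. But the capitals at all open words of length $n$ add up to $2^n\sum_{j>n}b_j2^{-j}<1$. Thus $r_k\le N$ for all $k$, contradicting Lemma \ref{lem:runs}(i).
\end{proof}

\section{Setting}\label{sec:setting}

From now on $0<p<1/2$, $0<\gamma\le1$, and
\[
\alpha=\gamma(1-p),\qquad \beta=\gamma p<\alpha.
\]
A binary word $u$ of length $n$ with $k$ zeros has \emph{type} $(n,k)$ and \emph{weight} $w(u)=\alpha^{n-k}\beta^k$. A \emph{code} $A$ is a set of words, none a proper prefix of another. A word is \emph{open} if neither it nor any of its prefixes is in $A$. It is \emph{reached} if it is open or in $A$. The \emph{mass} and the \emph{cost} of $A$ are
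\[
\mu(A)=\sum_{u\in A}2^{-|u|},\qquad J(A)=\sum_{u\text{ open}}w(u),
\]
and its \emph{value} is $\sum_{u\in A}w(u)$. If $T$ is the time at which the tosses first spell a word of $A$, then $J(A)=\EE[\sum_{t<T}\gamma^t]$. For $\gamma<1$ the value is therefore $1-(1-\gamma)J(A)$, by \eqref{eq:cost}.

The \emph{subtree} at a reached word $u$ is the code $A_u=\{u':uu'\in A\}$. Replacing it by a code $X$ changes the mass by $2^{-|u|}(\mu(X)-\mu(A_u))$ and the cost by $w(u)(J(X)-J(A_u))$. To \emph{close} $u$ is to make it a code word and delete its proper extensions. The new subtree then has mass $1$ and cost $0$.

Let $J^*(s)$ be the infimum of $J(A)$ over codes with $\mu(A)\le s$. A code attaining it is \emph{optimal} for $s$. The \emph{digit} $m_n$ of a code is the number of its words of length $n$. An optimal code is \emph{canonical} if its digit sequence is lexicographically largest among optimal codes.

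A code is \emph{sorted} if no open word has fewer zeros than a code word of the same length. Given integers $m_n\ge0$ with $\sum_{n\ge1}m_n2^{-n}<1$, one builds a sorted code by closing, for $n=1,2,\dots$, the $m_n$ reached words of length $n$ with the fewest zeros. The polynomials that count its open words of length $n$ by their zeros satisfy
\[
F_0=1,\qquad F_n=(1+y)F_{n-1}-P_n,
\]
where $P_n$ is the sum of the $m_n$ lowest monomials of $(1+y)F_{n-1}$, taken with multiplicity. Hence all sorted codes with digits $m$ have the same value,
\[
\Phi(m)=\sum_{n\ge1}\alpha^nP_n(\beta/\alpha).
\]
For $m_n=b_n$ this is the right side of \eqref{eq:main}.

\section{Analysis}

\subsection{Analysis of the Binary Expansion}\label{sec:binary}

Lemmas \ref{lem:codes}, \ref{lem:sorted} and \ref{lem:runs} describe optimal codes for all parameters. Lemma \ref{lem:binary} identifies their digits when $\alpha\le1/2$. The \emph{code of a policy} is the set of histories at which it reaches the target. After ruin we keep tossing the coin, with the capital fixed at $0$.

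\begin{lemma}[Policies and codes]\label{lem:codes}
Let $0<s\le1$.
\begin{enumerate}
\item[(i)] $J^*(s)\le C_1\log(2/s)$, where $C_1$ depends only on $p$. Canonical codes exist, every optimal code has mass $s$, and $J^*$ is strictly decreasing on $[0,1]$.
\item[(ii)] $J^*(s)$ is the minimum of $\EE[\sum_{t<T}\gamma^t]$ over policies. The optimal codes are exactly the codes of optimal deterministic policies. Under such a policy the capital at a reached word $u$ is $\mu(A_u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the words at which the likelihood ratio $2^{|u|}\Pr(u)$ first becomes at least $1/s$. Their mass is at most $s\sum\Pr(u)\le s$. The logarithm of the ratio is a random walk with positive drift and steps at most $\log2$. Wald's identity gives the bound.

The codes of mass at most $s$ form a compact set in the product topology, on which $J$ is lower semicontinuous and each $m_n$ is continuous. Minimizing $J$ and then maximizing $m_1,m_2,\dots$ in turn gives a canonical code. If a code of finite cost has mass below $s$, closing a long enough open word keeps it feasible and lowers its cost. So optimal codes have mass $s$, and strict monotonicity follows.

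(ii) Under a fair coin the capital is a bounded martingale. So if $A$ is the code of a policy, the capital at each reached word $u$ is at least $\mu(A_u)$. In particular $\mu(A)\le s$, and no policy costs less than $J^*(s)$. At an open word $u$, both the capital and $\mu(A_u)$ are the averages of their values at $u0$ and $u1$. Hence if they agree at the empty word, they agree at every reached word.

Conversely, let $A$ be optimal and put $s_u=\mu(A_u)$. Each $A_u$ is optimal for $s_u$. For open $u$ we thus have $s_u<1$, $s_{u0}+s_{u1}=2s_u$, and
\[
J^*(s_u)=1+\alpha J^*(s_{u1})+\beta J^*(s_{u0}).
\]
Since $\alpha>\beta$, we have $s_{u1}\ge s_{u0}$, or else exchanging the two subtrees would lower the cost. Equality gives $(1-\gamma)J^*(s_u)=1$. This is impossible when $s_u>0$, because then $J^*(s_u)<J^*(0)=\sum_{t\ge0}\gamma^t$. So $s_{u1}-s_u$ is an admissible stake whenever $s_u>0$, and these stakes define a policy with code $A$.
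\end{proof}

\begin{lemma}[Sorting]\label{lem:sorted}
Let $0<s<1$. Every optimal code is sorted, and all its words end in $1$. For $\gamma<1$,
\[
V(s)=\max\Big\{\Phi(m):\ \sum_{n\ge1}m_n2^{-n}=s\Big\}.
\]
\end{lemma}

\begin{proof}
Suppose that an open word $u'$ has fewer zeros than a code word $u$ of the same length. Exchanging their subtrees preserves the mass and changes the cost by $(w(u)-w(u'))J(A_{u'})<0$. So the code is sorted. If $u0$ were a code word, then $u1$ would be one too, and closing $u$ would save $w(u)$ at the same mass. The formula now follows from Lemma \ref{lem:codes}.
\end{proof}

We group the reached words into \emph{runs}. A run starts at the empty word or at a reached word ending in $0$. It consists of that word and the reached words obtained from it by appending ones. Its \emph{generation} is its number of zeros. Its \emph{end} is the length of its code word, or $\infty$ if it has none. Each open word $u$ spawns a run of the next generation, starting at $u0$. Let $r_k$ be the number of runs of generation $k$, and let $e_k$ be their least end.

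\begin{lemma}[Runs]\label{lem:runs}
Let $A$ be optimal for $0<s<1$.
\begin{enumerate}
\item[(i)] Every run spawns at least one run, and $r_k\ge(1-s)2^k/(k+1)$.
\item[(ii)] Every end in generation $k$ is at most $e_{k+1}$.
\item[(iii)] If $e_k<\infty$, each run of generation $k$ contains a word of length $e_k$. The ends of this generation can then be redistributed arbitrarily among its runs, without affecting words with fewer zeros or the numbers of open words and code words of any type.
\item[(iv)] If $A$ is infinite, all ends are finite.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:sorted} the first word of a run is open, so it spawns a run. Thus $r_k$ is nondecreasing. There are at least $(1-s)2^k$ open words of length $k$, and they lie on distinct runs of generations $0,\dots,k$.

(ii) A run of generation $k$ with end $n$ provides, through prefixes, an open word with at most $k$ zeros at each length below $n$. As $A$ is sorted, no code word with $k+1$ zeros is shorter than $n$.

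(iii) By (ii), each run of generation $k$ starts at length at most $e_k$. Now permute the subtrees at the reached words of type $(e_k,k)$.

(iv) If some end is infinite, then by (ii) only finitely many generations contain code words. By (iii) each of them contains finitely many.
\end{proof}

\begin{lemma}[Binary digits]\label{lem:binary}
Let $\alpha\le1/2$ and $0<s<1$. The digits of a canonical code are the bits of $s$. If $\alpha<1/2$, the same holds for every optimal code.
\end{lemma}

\begin{proof}
Here $\gamma<2\alpha\le1$, so we may compare values in place of costs. Suppose that $m_n\ge2$. By Lemma \ref{lem:sorted}, two code words of length $n$ have the form $u1$ and $u'1$, where $u\ne u'$ are open and $w(u)\ge w(u')$. Let $\xi\in[0,1]$ be the value of $A_{u0}$. Move this subtree to $u'1$ and close $u$. The mass is unchanged, and the value increases by
\begin{align*}
&w(u)+\alpha w(u')\xi-\alpha w(u)-\alpha w(u')-\beta w(u)\xi\\
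&\qquad=(1-\xi)\big(w(u)-\alpha w(u)-\alpha w(u')\big)+\xi(1-\gamma)w(u)\ \ge\ 0.
\end{align*}
The first digit to change is $m_{n-1}$, and it increases. This is impossible for a canonical code.

So the digits form a binary expansion of $s$. It remains to exclude the case where $m_n=0$ and all later digits are $1$. In that case let $u$ be an open word of length $n$ with the largest weight. The longer code words have total mass $2^{-n}$ and total weight at most $w(u)\sum_{i\ge1}\alpha^i\le w(u)$. Replacing them all by $u$ gives the same contradiction.

If $\alpha<1/2$, both replacements increase the value strictly, so optimality alone suffices.
\end{proof}

\begin{theorem}\label{thm:formula}
Let $0<p<1/2$ and $0<\gamma<1$. The identity \eqref{eq:main}, with $k_n$ defined by \eqref{eq:rec}, holds for all $0\le s<1$ if and only if $\gamma(1-p)\le1/2$.
\end{theorem}

\begin{proof}
Both sides vanish at $s=0$. For $\alpha\le1/2$ and $s>0$, Lemmas \ref{lem:sorted} and \ref{lem:binary} give $V(s)=\Phi(b)$, which is \eqref{eq:main}.

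For $\alpha>1/2$, choose $d$ with $(2\alpha)^d\beta>1-\alpha$, and let $n\ge2^d$. The word $1^{n+1}$ and the words $1^i01^{n+d-i}$, $0\le i<2^d$, form a code of mass $2^{-n}$. Its value is $\alpha^n(\alpha+(2\alpha)^d\beta)>\alpha^n$, whereas the right side of \eqref{eq:main} at $s=2^{-n}$ is $\alpha^n$.
\end{proof}

\begin{corollary}\label{cor:policy}
For each $0<s<1$ fix a sorted code $A^s$ whose digits are the bits of $s$. The stationary policy $\pi(s)=\mu((A^s)_1)-s$ is optimal for all $0<p<1/2$ and $0<\gamma(1-p)\le1/2$.
\end{corollary}

\begin{proof}
The code $A^s$ does not depend on $p$ or $\gamma$, and it is optimal by Theorem \ref{thm:formula}. By Lemma \ref{lem:codes}, the stake $\pi(s)$ is admissible and $V(s)=\alpha V(s+\pi(s))+\beta V(s-\pi(s))$. Iterate this identity and use $\gamma<1$.
\end{proof}

\subsection{Analysis of Expansions with Larger Digits}

In this section $\alpha>1/2$. Constants depend only on $p$ and $\gamma$ unless we say otherwise. Define the \emph{height} $x$ of a type, and of each word of that type, by
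\[
x(n,k)=n-\theta k,\qquad \theta=\frac{\log(\alpha/\beta)}{\log(2\alpha)},\qquad\text{so that}\qquad w(u)=2^{-|u|}(2\alpha)^{x(u)}.
\]
Since $4\alpha\beta<1$, we have $\theta>2$. Under a fair coin the height is a random walk $S_t$ with steps $1$ and $1-\theta$, and its drift is negative. In particular,
\[
c:=\Pr(S_t\le0\text{ for all }t)>0.
\]

We will cut the generations into geometrically growing blocks. Within a block, a canonical code closes words according to a height threshold, except along one arithmetic progression of types. The equation $\mu(A)=s$ then leaves only polynomially many choices for the exceptions.

\begin{lemma}[Few ends]\label{lem:spread}
There are positive integers $R$ and $G$ with the following property. In an optimal code for any $0<s<1$, each generation has at most $R$ distinct ends, and $e_{k+1}\le e_k+G$ whenever $r_k\ge2^G$.
\end{lemma}

\begin{proof}
Choose an integer $H\ge1$ with $(2\alpha)^H>2J^*(1/2)$. Let $u$ be a code word and $d\ge1$. We claim that fewer than $2^{d-1}$ open words of length $|u|+d$ have height at least $x(u)+H$. Otherwise, close $2^{d-1}$ of them and put at $u$ an optimal code of mass $1/2$. The total mass does not increase. The first change saves at least $w(u)(2\alpha)^H/2$ and the second costs $w(u)J^*(1/2)$, contradicting optimality.

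We may assume $e_k<\infty$ and take $u$ of type $(e_k,k)$. The claim with $d=H$ shows that fewer than $2^{H-1}$ runs of generation $k$ end after $e_k+H$. So $R=H+2^{H-1}$ works.

Put $G=H+\lceil\theta\rceil$. If $e_{k+1}>e_k+G$, then the $r_k$ runs spawned by the first words of the runs of generation $k$ are all open at length $e_k+G$. Their height there is at least $x(u)+H$, so $r_k<2^{G-1}$.
\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $A$ be canonical for $0<s<1$. Let $\tau=(n,k)$ and $\tau'=(n',k')$ satisfy $n<n'$ and $k<k'$. Put $M=2^{n'-n}$, and assume $r_{k'}\ge(R+1)M$.
\begin{enumerate}
\item[(a)] If some open word has type $\tau$ and $x(\tau')\le x(\tau)$, then fewer than $M$ code words have type $\tau'$.
\item[(b)] If some code word has type $\tau$ and $x(\tau')>x(\tau)$, then no $M$ runs with a common end are all open at $\tau'$.
\end{enumerate}
Without the assumption on $r_{k'}$, type $\tau'$ has fewer than $(R+1)M$ code words in case (a), and fewer than $(R+1)M$ open words in case (b).
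\end{lemma}

\begin{proof}
Redistributing ends as in Lemma \ref{lem:runs}(iii) keeps the code canonical.

(a) Let $u$ be open of type $\tau$, and suppose that there are $M$ code words of type $\tau'$. Then $n<e_{k'}\le n'$, since $A$ is sorted. At most $M$ words of length $e_{k'}$ extend $u$, while $r_{k'}\ge2M$. After redistributing the ends of generation $k'$, we therefore have $M$ code words of type $\tau'$ that do not extend $u$. Put a copy of the current subtree $A_u$ at each of them, and close $u$. The mass is unchanged, and the cost changes by
\[
2^{-n}\big((2\alpha)^{x(\tau')}-(2\alpha)^{x(\tau)}\big)J(A_u)\le0.
\]
The digits increase lexicographically, a contradiction.

(b) Suppose that $u_1,\dots,u_M$ are open words of type $\tau'$ on runs with a common end. We first make their subtrees identical. They already agree in generation $k'$. Suppose that they agree in all generations below $j$, where $j>k'$. If $e_j=\infty$, they agree entirely.

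Otherwise, the runs of generation $j$ inside these subtrees fall into groups of $M$ corresponding runs. At least $RM$ runs of generation $j$ lie outside them, because each of the other $r_{k'}-M$ runs of generation $k'$ has a descendant in generation $j$. From the multiset of ends of generation $j$, set aside fewer than $M$ copies of each distinct end, so that the rest splits into groups of $M$ equal ends. Fewer than $RM$ ends are set aside. We can therefore redistribute the ends so that corresponding runs receive equal ones.

Continue with $j+1,j+2,\dots$. Each word is affected by finitely many steps. The limit is a code with the same counts of every type and a common subtree $X$ at $u_1,\dots,u_M$. Close these words and put $X$ at a code word of type $\tau$. The mass is unchanged and the cost falls by $2^{-n}((2\alpha)^{x(\tau')}-(2\alpha)^{x(\tau)})J(X)>0$, a contradiction.

The last assertion follows from (a), (b) and Lemma \ref{lem:spread} if $r_{k'}\ge(R+1)M$. Otherwise it holds because each run has at most one word of type $\tau'$.
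\end{proof}

\begin{lemma}[Large capital]\label{lem:large}
There is $0<\varepsilon\le1/2$ such that for $1-\varepsilon<s<1$ the canonical digits of $s$ are $1$ followed by the canonical digits of $2s-1$.
\end{lemma}

\begin{proof}
Choose $i\ge1$ with $\beta^iJ^*(1/2)<\alpha$ and put $\varepsilon=2^{-i-1}$. Take the words $1,01,\dots,0^{i-1}1$, and put at $0^i$ an optimal code of mass $1/2$. This code has mass $1-\varepsilon$ and cost below $1/(1-\beta)+\alpha$. In an optimal code for $s$ all the words $0^k$ are open. If the word $1$ were open too, the cost would be at least $1/(1-\beta)+\alpha$. Hence $1$ is in every optimal code, and the rest of a canonical code is a canonical code for $2s-1$ placed at $0$.
\end{proof}

We now define the blocks. By Hoeffding's inequality, we can fix an integer $W\ge3$ such that
\begin{equation}\label{eq:W}
\Pr(S_t\ge-1\text{ for some }t\ge WB)\le\tfrac c2\,2^{-GB}\qquad\text{for all integers }B\ge1.
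\end{equation}
Put $\eta=1/(4G(W+1))$. Fix an integer $K_0\ge2/\eta$ such that
\[
\varepsilon2^k/(k+1)\ge\max\{2^G,(R+1)2^{k/4+1}\}\qquad\text{for all }k\ge K_0.
\]
Cut the generations from $K_0$ on into consecutive \emph{blocks} $I=[K,K+B)$, where $B=\lfloor\eta K\rfloor$. Only $O(\log k)$ blocks start before generation $k$. The \emph{window} of $I$ is $I'=[K+B,K+(W+1)B)$.

Until the end of Lemma \ref{lem:list}, $A$ is canonical for $0<s\le1-\varepsilon$, and $e_{K_0}<\infty$. By Lemmas \ref{lem:runs} and \ref{lem:spread}, all ends are finite and $e_{k+1}\le e_k+G$ for $k\ge K_0$. The ends in $I\cup I'$ thus lie in $[e_K,e_K+K/4]$. Consequently,
\begin{equation}\label{eq:room}
r_{k'}\ge(R+1)2^{n'-n}\qquad\text{for }k'\ge K\text{ and }n,n'\in[e_K-1,e_K+K/4].
\end{equation}

Among the generations of $I$, let $h$ be the largest height of an open word and $\ell$ the least height of a code word. Call $(n,k)\in\ZZ^2$ \emph{critical} if $k\in I$ and $\ell\le x(n,k)\le h$.

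\begin{lemma}[Structure of a block]\label{lem:block}
\leavevmode
\begin{enumerate}
\item[(i)] Every generation in $I'$ has a code word of height in $(h,\ell+1]$. Moreover $-1\le h-\ell<1$, and no point of $\ZZ\times I'$ has height in $(\ell,h]$.
\item[(ii)] Each generation in $I$ has at most one critical point. Each of its runs ends there or at the first point of height above $h$.
\item[(iii)] The critical points, if any, form an arithmetic progression.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k'\in I'$, and let $n'$ be an end shared by at least $r_{k'}/R$ runs of that generation. If $x(n',k')\le h$, apply Lemma \ref{lem:exchange}(a) to $\tau'=(n',k')$ and the type $\tau$ of an open word attaining $h$. That word is the last open word of its run, so its length is at least $e_K-1$. It is shorter than $n'$ because $A$ is sorted. By \eqref{eq:room} we get a contradiction.

If $x(n'-1,k')>\ell$, apply Lemma \ref{lem:exchange}(b) to $\tau'=(n'-1,k')$ and the type of a code word attaining $\ell$. That word is shorter than $n'-1$, since it has smaller height and fewer zeros. Again we get a contradiction.

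So $h<x(n',k')\le\ell+1$. Heights within a generation differ by integers, so none in generation $k'$ lies in $(\ell,h]$. Finally $h\ge\ell-1$, because deleting the final $1$ of a code word leaves an open word.

(ii) The first claim follows from $h-\ell<1$. The second holds because every code word in the block has height in $[\ell,h+1]$.

(iii) Draw the lattice of types with $k$ horizontal and $x$ vertical. The critical points are the lattice points of a convex set, so it suffices to show that they are collinear. Suppose that $Q_1,Q_2,Q_3$ are critical and not collinear, listed by nondecreasing height. Then $0<x(Q_3)-x(Q_1)\le h-\ell$. The horizontal distance $\Delta$ from $Q_2$ to the segment $Q_1Q_3$ satisfies $0<\Delta<B$.

The progressions $Q_1+i(Q_2-Q_1)+\ZZ(Q_3-Q_1)$, $i\in\ZZ$, lie on parallel lines at horizontal spacing $\Delta$. One of these lines crosses height $\ell$ at an abscissa in $[K+2B,K+3B]$. The first point of its progression strictly above height $\ell$ has height at most $h$. Its abscissa lies in $(K+B,K+4B)\subseteq I'$. This contradicts (i).
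\end{proof}

The code words of a block have heights in $[\ell,\ell+2)$, and by (i) the next block has a code word of height in $(\ell-1,\ell+1]$. So $\ell$ changes by at most $3$ from block to block. In the first block it lies between a constant and $e_{K_0}$, as do all heights of reached words before that block. Hence, for a constant $C_2$,
\begin{equation}\label{eq:height}
\begin{aligned}
x(u)&\ge-C_2\log(|u|+2)&&\text{for code words }u,\\
x(u)&\le e_{K_0}+C_2\log(|u|+2)&&\text{for open words }u.
\end{aligned}
\end{equation}

\begin{lemma}[Choices in a block]\label{lem:list}
Suppose that $e_{K_0}\le L$ and $K\le L$. From $s$ and the multisets of ends of the generations below $K$, one can construct $L^{O(1)}$ candidates for the multisets of ends of the generations in $I$, one of which is correct. For rational $p$ and $\gamma$, this takes time $L^{O(1)}$ and uses $O(L)$ bits of $s$.
\end{lemma}

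\begin{proof}
All ends in $I$ are $O(L)$. Guess the types attaining $h$ and $\ell$, that is, try all possibilities. This determines the critical points. The ends of earlier generations always determine $r_k$. So if there is no critical point, Lemma \ref{lem:block}(ii) determines the block.

Otherwise, list the critical points by increasing generation. Let $q$ and $\delta$ be the changes in length and height from one to the next. Since $|\delta|<1$ and $\theta>2$, we have $q\ge1$. If there is only one critical point, put $q=1$ and $\delta=0$.

\textbf{Step 1: the exceptions are digits in base $2^q$.} For a critical point $\tau$ of generation $k$, let $d(\tau)$ be the number of runs that end at $\tau$ if $\delta\le0$, and the number that are open at $\tau$ if $\delta>0$. These numbers determine the block. Call $\tau$ \emph{full} if $d(\tau)=r_k$.

If $\tau$ is not full, the next critical point $\tau'$ has $d(\tau')<2^q$. For $\delta\le0$ this is Lemma \ref{lem:exchange}(a). For $\delta>0$ it is Lemma \ref{lem:exchange}(b), as all runs open at $\tau'$ end one step later. In both cases \eqref{eq:room} supplies the hypothesis, and it also shows that $\tau'$ is not full.

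Guess the first point $\tau_0$ that is not full, and the last point $\tau_j$ from there on with $d(\tau_j)\ne0$. If either does not exist, the block is determined. Otherwise, write $\tau_i=(n_i,k_i)$, $0\le i\le j$, for the critical points from $\tau_0$ to $\tau_j$, and $d_i=d(\tau_i)$. It remains to find $d_0$ and
\[
D=\sum_{i=1}^jd_i2^{(j-i)q}<2^{jq},
\]
because $d_1,\dots,d_j$ are the digits of $D$ in base $2^q$. Since $n_i\in\{e_{k_i}-1,e_{k_i}\}$, we have $jq\le GB$. Note also that type $\tau_j$ has both an open word and a code word.

\textbf{Step 2: the later generations.} Let $A'$ agree with $A$ through generation $k_j$. In later generations, let it close a reached word exactly when its height exceeds $x(\tau_j)$. We claim that
\begin{equation}\label{eq:near}
|\mu(A')-s|=O(L^22^{-n_j}).
\end{equation}
Consider an infinite sequence with a prefix in exactly one of $A$ and $A'$. It passes through a word with more than $k_j$ zeros that is either a code word of $A$ of height at most $x(\tau_j)$, or an open word of $A$ of height above $x(\tau_j)$. Such a word is longer than $n_j$: in the first case because $A$ is sorted, and in the second by its height.

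By the last assertion of Lemma \ref{lem:exchange}, the words of this kind of any one type have total mass below $(R+1)2^{-n_j}$. By \eqref{eq:height}, applied to the word itself or to a code word of type $\tau_j$, those of length $n$ have height at least $-C_2\log(n+2)$. Hoeffding's inequality makes their total mass exponentially small in $n$. So for a large enough constant $C$, the lengths above $Cn_j$ contribute $O(2^{-n_j})$. There are $O(L^2)$ other types, and $\mu(A)=s$. This proves \eqref{eq:near}.

\textbf{Step 3: the effect of an exception.} Let $A^0$ agree with $A$ before generation $k_0$, and then follow this rule. In generations $k_0,\dots,k_j$, close a reached word when its height is above $h$ (if $\delta\le0$) or at least $\ell$ (if $\delta>0$). In later generations, close it when its height exceeds $x(\tau_j)$. The mass of $A^0$ is determined by the given data and our guesses.

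From generation $k_0$ on, $A'$ departs from this rule only at $d_i$ words of type $\tau_i$, for $0\le i\le j$. Let $c_i$ be the probability that a fair continuation of a word of type $\tau_i$ is never closed by the rule at a strictly later time. Introducing the departures in order of increasing $i$ gives
\begin{equation}\label{eq:affine}
\mu(A')=\mu(A^0)\pm\sum_{i=0}^jc_id_i2^{-n_i},
\end{equation}
with the plus sign when $\delta\le0$ and the minus sign when $\delta>0$.

After $\tau_i$, compare the rule with the rule that closes a word when its height exceeds $x(\tau_i)$. For the latter, the probability of never closing is $c$. The two rules agree at heights outside $[\ell,h]$. They agree at later critical points, where neither closes if $\delta\le0$ and both close if $\delta>0$. They agree in $I'$ by Lemma \ref{lem:block}(i). A disagreement therefore needs at least $WB$ steps and a height of at least $x(\tau_i)-1$. By \eqref{eq:W},
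\begin{equation}\label{eq:ci}
|c_i-c|\le\tfrac c2\,2^{-GB}\le\tfrac c2\,2^{-jq}.
\end{equation}

\textbf{Step 4: solving for the digits.} Together, \eqref{eq:near}, \eqref{eq:affine} and \eqref{eq:ci} give
\[
c_0d_02^{jq}+cD=\pm2^{n_j}\big(s-\mu(A^0)\big)+O(L^2).
\]
Since $c_0\ge c/2$ and $0\le D<2^{jq}$, this leaves $O(L^2)$ values of $d_0$. For each of them it leaves $O(L^2)$ values of $D$.

As $d_02^{jq}\le2^{n_j}$, it is enough to know $s$, $c$, $c_0$ and $\mu(A^0)$ to $O(L)$ bits. The last three are found by counting lattice paths up to length $O(L)$ with Pascal's recursion. The thresholds have absolute value $O(L)$, so Hoeffding's inequality bounds the truncation error. Heights are compared exactly through the rational numbers $(2\alpha)^{x(n,k)}=2^n\alpha^{n-k}\beta^k$.
\end{proof}

\begin{theorem}\label{thm:algorithm}
Fix $0<p<1/2$ and $\gamma\le1$ with $\gamma(1-p)>1/2$. For every $0<s<1$ and $L\ge2$, the first $L$ canonical digits of $s$ belong to an explicitly constructed list of size $L^{O(\log L)}$, uniformly in $s$. If $p$ and $\gamma$ are rational, then:
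\begin{itemize}
\item for $\gamma<1$, $V(s)$ can be computed to within $2^{-L}$ in time $L^{O(\log L)}$, uniformly in $s$, from the first $O(L)$ bits of $s$;
\item for $\gamma=1$ and each fixed rational $s$, the least expected time to reach the target can be computed to within $2^{-L}$ in time $L^{O(\log L)}$.
\end{itemize}
\end{theorem}

\begin{proof}
After at most $L$ uses of Lemma \ref{lem:large}, either all $L$ digits are known or the capital is at most $1-\varepsilon$. The proof of that lemma also covers the dyadic endpoint $s=1-\varepsilon$, so each use is decided by a bounded number of bits.

Assume then that $s\le1-\varepsilon$. Each generation below $K_0$ has at most $R$ distinct ends, and an end $n\le L$ has multiplicity at most $L^{K_0}$. So there are $L^{O(1)}$ choices for the ends up to $L$ in these generations. If $e_{K_0}>L$, they determine $m_1,\dots,m_L$. Otherwise they are all the ends of these generations, and we apply Lemma \ref{lem:list} in turn to the $O(\log L)$ blocks with $K\le L$. These blocks cover every remaining word of length at most $L$. We list the results of both alternatives, and discard any branch with inconsistent counts or with $\sum_{n\le L}m_n2^{-n}>s$. This gives the list, in time $L^{O(\log L)}$ for rational parameters.

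\textbf{Case (I): $\gamma<1$.} Pad each entry $m$ with zeros. Then $\Phi(m)\le V(s)$ by Lemma \ref{lem:codes}. The correct entry has $\Phi(m)\ge V(s)-\gamma^L$, since the code words longer than $L$ have total weight at most $\gamma^L$. Output the largest $\Phi(m)$, with $L$ replaced by a suitable constant multiple.

\textbf{Case (II): $\gamma=1$.} Take an entry $m$ with $\sigma=s-\sum_{n\le L}m_n2^{-n}>0$. In its sorted code, put an optimal code of mass $\sigma$ at every open word of length $L$. The total mass is at most $s$, so Lemma \ref{lem:codes} gives
\[
J^*(s)\le U(m):=\sum_{n<L}\alpha^nF_n(\beta/\alpha)+\alpha^LF_L(\beta/\alpha)\,C_1\log(2/\sigma).
\]
Now consider the correct entry, and let constants depend on $s$. The canonical code is infinite, because a finite code of mass below $1$ has infinite cost. Hence $\sigma>0$, and $\log(2/\sigma)=O(L)$ since $s$ is rational. The first sum in $U(m)$ is at most $J^*(s)$, and $\alpha^LF_L(\beta/\alpha)=\Pr(T>L)$.

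All ends are finite by Lemma \ref{lem:runs}(iv). By \eqref{eq:height}, after a fixed number of uses of Lemma \ref{lem:large}, the height of an open word of length $L$ is at most $O(\log L)$. Under the actual coin the height is a positive multiple of the log likelihood ratio, so its drift is positive. By Hoeffding's inequality, $\Pr(T>L)$ is exponentially small in $L$, and so is $U(m)-J^*(s)$. Output the least $U(m)$, computed to $O(L)$ bits, again with $L$ replaced by a constant multiple.
\end{proof}

When $\theta$ is an integer, small capitals admit a closed form. The result interpolates a power function of the kind used by \citet{clerico}. Its values at the nodes parallel the exact optimality of Kelly betting on a geometric sequence of capitals in \citet[Lemma 3.1]{hayes}.

\begin{proposition}\label{prop:linear}
Let $\gamma<1$, $\alpha>1/2$ and $\theta\in\ZZ$. Let $\rho\in(0,1)$ solve $2\rho=1+\rho^\theta$. For every integer $j\ge2^\theta-1$, the function $V$ is linear on $[\rho^{j+1},\rho^j]$, and $V(\rho^j)=(2\alpha\rho)^j$.
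\end{proposition}

\begin{proof}
With $y=1/(2\alpha)$, the condition $\gamma<1$ reads $1+y^\theta<2y$, so $2\alpha\rho<1$. Let $f$ interpolate the points $(\rho^j,(2\alpha\rho)^j)$, $j\in\ZZ$, linearly, with $f(0)=0$. Then $f$ is increasing and concave, and $f(\rho s)=2\alpha\rho f(s)$.

The points $s_1=s/\rho$ and $s_0=\rho^{\theta-1}s$ have average $s$. If $\lambda$ is a supergradient of $f$ at $s$, then $\lambda/(2\alpha)$ and $\lambda/(2\beta)$ are supergradients at $s_1$ and $s_0$. Hence, for every stake $a$,
\[
\alpha f(s+a)+\beta f(s-a)\le\alpha f(s_1)+\beta f(s_0)=\frac{1+\rho^\theta}{2\rho}f(s)=f(s).
\]
As $f(1)=1$, optional stopping gives $V\le f$.

Let $A^{(j)}$ consist of the words at which the height first equals $j$. The walk rises only by unit steps, so $A^{(j)}$ has mass $\rho^j$ and value $(2\alpha\rho)^j$. Start from $A^{(j+1)}$ and close any set of words $u\in A^{(j)}$. Each adds mass $(1-\rho)2^{-|u|}$ and value $(2\alpha)^j(1-2\alpha\rho)2^{-|u|}$. The ratio does not depend on $u$, so the resulting pair of mass and value lies on the graph of $f$.

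The lengths in $A^{(j)}$ are $j+\theta k$, $k\ge0$. For each $k\ge1$ there are at least $j$ such words, namely $1^i0^k1\cdots1$ with $0\le i<j$. If $j\ge2^\theta-1$, each term $2^{-|u|}$ is therefore at most the sum of the strictly smaller terms. Greedy selection then realizes every subsum in $[0,\rho^j]$, and hence every mass in $[\rho^{j+1},\rho^j]$.
\end{proof}

For example, $p=27/91$ and $\gamma=91/96$ give $\theta=3$ and $\rho=(\sqrt5-1)/2$, and the proposition determines $V$ on $[0,\rho^7]$.

\section{Conclusion and Future Works}

Together, \eqref{eq:bold} and \eqref{eq:main} give the exact value of the Gambler's problem for every coin with $0<p<1$ and $\gamma(1-p)\le1/2$. For the other parameters we have described the structure of an exactly optimal policy and obtained a quasi-polynomial algorithm for the value.

Two questions remain. We do not know whether the time $L^{O(\log L)}$ can be made polynomial. Our exchange arguments also rely on the prices $2^{-n}$ dividing one another, so games at general odds would need a further idea.

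\end{document}
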